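\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\IoU}{\mathrm{IoU}}
\newcommand{\area}{\mathbf{a}}
\newcommand{\ioucert}{\textsf{IoUCert}}

\begin{document}

\title{A Short Proof of the Optimal IoU Bounds for Anchor-based Object
Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Optimal IoU Bounds}
\institute{}
\maketitle

\begin{abstract}
Verifying an anchor-based object detector requires bounds on the
Intersection-over-Union (IoU) of a fixed box with a box whose centre, width
and height vary over intervals. Br\"uckner et al.\ showed that the optimal
bounds are attained among 169 explicit candidate boxes, using a case analysis
of the derivatives of the IoU. We give a three-paragraph proof of their
theorem which needs neither derivatives nor separate cases. Once one axis is
fixed, the IoU is a monotone function of a piecewise linear-fractional
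function, and the vertices of the pieces are candidates. The argument treats
the maximum and the minimum together, and it covers disjoint boxes and
degenerate intervals. As a by-product, we obtain a maximiser in closed form
and show that four candidates suffice for the minimum.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Object detectors used in safety-critical systems should keep locating an
object when the input image is slightly perturbed. To certify this, a verifier
bounds the outputs of the network and then bounds the Intersection-over-Union
(IoU) of the predicted box with the ground truth~\cite{Cohen,IoUCert}. For
anchor-based detectors such as SSD and YOLO, the first step yields an interval
for each of the two centre coordinates, the width and the height of the box.

Br\"uckner et al.~\cite{IoUCert} solve the second step exactly. The main
theorem behind their verifier \ioucert{} reduces the optimisation of the IoU
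over these intervals to a list of 169 boxes. Its proof takes several pages: it
determines the signs of the partial derivatives of the IoU and then examines
eight cases on the boundary of the feasible region.

We show that these calculations can be avoided. Our contributions are as
follows:
\begin{itemize}
\item We prove the theorem of~\cite{IoUCert} in full, for both bounds, in
three paragraphs (Theorem~\ref{th:main}). All we use is that a convex polygon
is the convex hull of its vertices, each of which lies on two non-parallel
bounding lines.
\item From the same formula for the IoU, we derive the optimal upper bound
with one IoU evaluation and the optimal lower bound with four
(Theorem~\ref{th:five}). The proof of Theorem~\ref{th:main} does not depend on
this refinement.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:background} fixes the notation. We state the results in
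Section~\ref{sec:method}, compare them with~\cite{IoUCert} in
Section~\ref{sec:evaluation}, and discuss their scope in
Section~\ref{sec:scope} before concluding in Section~\ref{sec:conclusion}.
Appendices~\ref{app:main} and~\ref{app:five} contain the complete proofs.

\section{Related Work}
\label{sec:related}

Cohen et al.~\cite{Cohen} obtain optimal IoU bounds when the \emph{corner}
coordinates vary over independent intervals. They use partial derivatives to
show that a maximiser is found by clipping the ground truth to the intervals,
and a minimiser among their endpoints. Intervals on the centre and size couple
the corners, and this is the case settled by Br\"uckner et
al.~\cite{IoUCert}. Theorem~\ref{th:main} and its candidate set are theirs,
and theirs is the only earlier proof that we know of. In work on non-maximum
suppression, Wang et al.~\cite{Wang} show that the smallest IoU of two boxes
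from a common cell of centres and sizes occurs at endpoints of the parameter
ranges. The lower bound in Theorem~\ref{th:five} is a result of the same kind.
Oksuz et al.~\cite{Oksuz} describe level sets of the IoU by splitting the
positions of a corner into four regions at the ground truth coordinates.

Our tools are classical. The IoU is an increasing function of the Dice
coefficient~\cite{Dice}. A ratio $N/D$ of affine functions with $D>0$ attains
its extrema over a polytope at vertices~\cite{Martos}, and passing from $N/D$
to $N-tD$ is a standard device of fractional programming~\cite{Dinkelbach}.
Rezazadeh and Gholami Davoodi~\cite{Softmax} apply the vertex property to
softmax layers in neural network verification. Our contribution is the
observation that these facts, applied to one axis at a time, yield the whole
theorem of~\cite{IoUCert}. Each takes a line or two, so we prove them where
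they are used.

\section{Background}
\label{sec:background}
We recall the IoU and the bounding problem, keeping the notation
of~\cite{IoUCert} where possible.

\subsection{Boxes and Their Overlap}
A box $z=(z_0,z_1,z_2,z_3)$ with $z_0<z_2$ and $z_1<z_3$ is the set
$[z_0,z_2]\times[z_1,z_3]$, whose area is $\area(z)=(z_2-z_0)(z_3-z_1)$. We
identify $z$ with the pair $(x,y)$, where $x=(z_0,z_2)$ and $y=(z_1,z_3)$. Fix
a ground truth box $g=(g_0,g_1,g_2,g_3)$ and write $r_+=\max(r,0)$. The signed
overlaps of $z$ and $g$ along the two axes are
\[
s_x=\min(z_2,g_2)-\max(z_0,g_0),\qquad s_y=\min(z_3,g_3)-\max(z_1,g_1).
\]
The intersection of the boxes has area $I=(s_x)_+(s_y)_+$, and
\[
\IoU(x,y)=\frac{I}{\area(z)+\area(g)-I}.
\]

\subsection{The Bounding Problem}
In the detectors studied in~\cite{IoUCert}, each centre coordinate and each
side length is a continuous increasing function of its own network output, and
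the side lengths are positive. When the four outputs range over closed bounded
intervals, the predicted box therefore ranges over $R_x\times R_y$, where
\begin{align*}
R_x&=\{(z_0,z_2): L_0\le z_0+z_2\le U_0,\ \ L_2\le z_2-z_0\le U_2\},\\
R_y&=\{(z_1,z_3): L_1\le z_1+z_3\le U_1,\ \ L_3\le z_3-z_1\le U_3\}.
\end{align*}
We allow any real numbers $L_i\le U_i$ with $L_2,L_3>0$, and we call the boxes
in $R_x\times R_y$ \emph{feasible}. The task is to find the smallest and the
largest IoU of a feasible box.

\section{Method}
\label{sec:method}
The idea is to fix one axis and to divide the intersection area by the sum of
the two areas rather than by the area of the union. This preserves the order
of the boxes. If we also let the overlap along the free axis become negative,
the result is a ratio of affine functions on each of at most four polygons.

\subsection{Optimal IoU Bounds}
Consider the four lines that bound $R_x$ and the two ground truth lines:
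\begin{equation}
\label{eq:lines}
\begin{gathered}
z_0+z_2=L_0,\quad z_0+z_2=U_0,\quad z_2-z_0=L_2,\quad z_2-z_0=U_2,\\
z_0=g_0,\quad z_2=g_2.
\end{gathered}
\end{equation}
Let $P_x$ be the set of points where two of these lines with different
directions meet. There are at most $\binom62-2=13$ such points, namely
\begin{gather*}
\left(\tfrac{\sigma-w}{2},\tfrac{\sigma+w}{2}\right),\qquad (g_0,g_2),\\
(g_0,\sigma-g_0),\quad (g_0,g_0+w),\quad (\sigma-g_2,g_2),\quad (g_2-w,g_2),
\end{gather*}
with $\sigma\in\{L_0,U_0\}$ and $w\in\{L_2,U_2\}$. This is the set
$P^c_x\cup P^{\mathrm{int}}_x\cup P^{gt}_x$ of~\cite{IoUCert}. Define $P_y$ in
the same way for the other axis, and let $C_s=P_x\times P_y$, so that
$|C_s|\le169$.\footnote{In~\cite{IoUCert}, $C_s$ is written as a product of
four sets of coordinates, while the proof, the count of 169 and the algorithm
use $P_x\times P_y$. The latter is contained in the product of its four
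coordinate projections, so we prove the stronger form of the statement.}

\begin{theorem}[Br\"uckner et al.~\cite{IoUCert}, Theorem 1]
\label{th:main}
The maximum and the minimum of the IoU over $R_x\times R_y$ are both attained
at feasible points of $C_s$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\subsection{Optimal Bounds from Five Boxes}
The same ratio also tells us where to look for the extrema. We describe a box
by $\langle\sigma_x,\sigma_y,w,h\rangle$, where $\sigma_x=z_0+z_2$,
$\sigma_y=z_1+z_3$, $w=z_2-z_0$ and $h=z_3-z_1$. Let $W$ and $H$ be the width
and height of $g$, and define the following:
\begin{itemize}
\item $n_x$ is the point of $[L_0,U_0]$ nearest to $g_0+g_2$, and
$d_x=|n_x-g_0-g_2|$;
\item $e_x$ is an endpoint of $[L_0,U_0]$ farthest from $g_0+g_2$;
\item $w^\pm$ is the point of $[L_2,U_2]$ nearest to $W\pm d_x$.
\end{itemize}
Define $n_y$, $d_y$, $e_y$ and $h^\pm$ likewise for the other axis, and set
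\[
w^*=\begin{cases}w^-&\text{if } h^+(W-d_x)>WH,\\ w^+&\text{otherwise,}\end{cases}
\quad
h^*=\begin{cases}h^-&\text{if } w^+(H-d_y)>WH,\\ h^+&\text{otherwise.}\end{cases}
\]

\begin{theorem}
\label{th:five}
The maximum of the IoU over $R_x\times R_y$ is attained at
$\langle n_x,n_y,w^*,h^*\rangle$. The minimum is attained at one of the four
boxes $\langle e_x,e_y,w,h\rangle$ with $w\in\{L_2,U_2\}$ and
$h\in\{L_3,U_3\}$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:five}.
\end{proof}

All five boxes are feasible by construction, so no feasibility test is needed.

\section{Evaluation}
\label{sec:evaluation}

\noindent\textbf{Comparison of the Proofs.}
The proof in~\cite[Appendix~E]{IoUCert} has three parts. It computes the
partial derivatives of the IoU and their signs. It then differentiates along
two families of boundary edges, with four cases for each family. Finally, it
uses local perturbations to move from an arbitrary extremum to a candidate.
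Appendix~\ref{app:main} replaces all three parts by one fact: an affine
function that vanishes somewhere in a polygon is non-positive at some vertex
and non-negative at some vertex. We never need to know in which direction the
IoU increases, which is why the cases disappear. Moreover, the strict signs of
the derivatives in~\cite{IoUCert} presuppose overlapping boxes, whereas our
argument applies to disjoint boxes as it stands.

\medskip
\noindent\textbf{A Worked Example.}
Let $g=(0,0,4,4)$, $\sigma_x\in[5,6]$, $\sigma_y\in[6,7]$ and $w,h\in[2,8]$.
Then $(d_x,d_y)=(1,2)$, $(w^-,w^+)=(3,5)$ and $(h^-,h^+)=(2,6)$. Since
$6\cdot3>16\ge5\cdot2$, Theorem~\ref{th:five} gives $(w^*,h^*)=(3,6)$. The
maximiser is the box $(1,0,4,6)$, which lies in $C_s$ and has IoU $6/11$. The
four boxes for the minimum have IoU $3/17$, $1/3$, $3/13$ and $1/4$. The
optimal bounds are therefore $[3/17,\,6/11]$.

\section{Scope and Limitations}
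\label{sec:scope}
The shape of $R_x$ and $R_y$ matters in Appendix~\ref{app:main} only when the
vertices are listed. The argument thus applies to any pair of convex polygons
on which the side lengths are positive. It does require the constraints on the
two axes to be independent. As in~\cite{IoUCert}, the bounds are optimal for
the given intervals, which may themselves overapproximate the outputs of the
network. We do not revisit the results of~\cite{IoUCert} on the surrounding
verification algorithm or on LeakyReLU relaxations, and we have not measured
the effect of Theorem~\ref{th:five} on verification times.

\section{Conclusion}
\label{sec:conclusion}
Along each axis, the IoU is a monotone function of a piecewise
linear-fractional function, and the candidate set of \ioucert{} contains the
vertices of the pieces. This gives a short proof that the candidates yield
optimal bounds. Reading the same function in terms of centre and size reduces
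the number of boxes to be examined from 169 to five.

\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\begin{proof}
Fix $y=(z_1,z_3)\in R_y$ and consider the following functions of
$x=(z_0,z_2)\in R_x$:
\[
N=(s_y)_+\bigl(\min(z_2,g_2)-\max(z_0,g_0)\bigr),\qquad
D=(z_3-z_1)(z_2-z_0)+\area(g).
\]
The sum of the two areas is $D>0$ and the intersection area is $N_+\le D/2$.
Hence
\begin{equation}
\label{eq:ratio}
\IoU=\frac{N_+}{D-N_+}=\frac{(N/D)_+}{1-(N/D)_+},
\end{equation}
which is a non-decreasing function of $N/D$.

The lines $z_0=g_0$ and $z_2=g_2$ cut $R_x$ into at most four closed convex
polygons, possibly degenerate, on each of which $N$ and $D$ are affine. Every
vertex of such a polygon lies on two of the lines~\eqref{eq:lines} with
different directions, and so belongs to $P_x\cap R_x$. Given $x\in R_x$, take
a polygon containing it and put $t=N(x)/D(x)$. The function $N-tD$ is affine
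on this polygon and vanishes at $x$, which is a convex combination of the
vertices. It is therefore $\le0$ at some vertex $p$ and $\ge0$ at some vertex
$q$. Thus $N(p)/D(p)\le t\le N(q)/D(q)$, and~\eqref{eq:ratio} gives
\[
\IoU(p,y)\le\IoU(x,y)\le\IoU(q,y).
\]

Now exchange the axes and apply the same argument at $(p,y)$ and at $(q,y)$.
This gives $p',q'\in P_y\cap R_y$ with
\[
\IoU(p,p')\le\IoU(x,y)\le\IoU(q,q').
\]
So the IoU of every feasible box lies between its values at two feasible
points of the finite set $C_s$, which proves the theorem. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:five}}
\label{app:five}

\begin{proof}
We first describe the IoU along one axis and then treat the two bounds.

\paragraph{One Axis.}
Fix $y$, with height $h$, and put $v=(s_y)_+$ and $d=|\sigma_x-g_0-g_2|$. The
overlap $s_x$ is the smallest of $z_2-z_0$, $z_2-g_0$, $g_2-z_0$ and
$g_2-g_0$, and the smaller of the middle two is $(w+W-d)/2$. The ratio
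in~\eqref{eq:ratio} is therefore
\[
\frac ND=\frac{v\,\min\{w,\ (w+W-d)/2,\ W\}}{hw+WH}.
\]
It is non-increasing in $d$. For $w>0$ in the ranges $w\le W-d$,
$W-d\le w\le W+d$ and $w\ge W+d$, it equals, respectively,
\[
\frac{v}{h+WH/w},\qquad
\frac{v}{2h}\left(1+\frac{h(W-d)-WH}{hw+WH}\right),\qquad
\frac{vW}{hw+WH}.
\]
The first expression is non-decreasing in $w$ and the third is non-increasing.
The second is non-increasing if $h(W-d)>WH$, and non-decreasing otherwise. Put
$m=W-d$ in the former case and $m=W+d$ in the latter. By~\eqref{eq:ratio}, the
IoU is non-increasing in $d$, non-decreasing in $w$ for $w\le m$, and
non-increasing in $w$ for $w\ge m$. The same holds with the axes exchanged.

\paragraph{The Minimum.}
Starting from any feasible box, we can thus move $\sigma_x$ to $e_x$, move
$\sigma_y$ to $e_y$, and then move $w$ and $h$ in turn to suitable endpoints
of their intervals, without ever increasing the IoU. This proves the claim for
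the minimum.

\paragraph{The Maximum.}
A maximiser exists by Theorem~\ref{th:main}, and by the first paragraph we may
fix $\sigma_x=n_x$ and $\sigma_y=n_y$. For a given height $h$, a best width is
then the point of $[L_2,U_2]$ nearest to $m$, that is,
\[
\omega(h)=\begin{cases}w^-&\text{if } h(W-d_x)>WH,\\
w^+&\text{otherwise.}\end{cases}
\]
Define a best height $\eta(w)\in\{h^-,h^+\}$ symmetrically, so that
$w^*=\omega(h^+)$ and $h^*=\eta(w^+)$. If $(w,h)$ is a maximiser, then so are
$(\omega(h),h)$ and $(w,\eta(w))$. In particular, some maximiser has height
$h^-$ or $h^+$.

Suppose that $h^+(W-d_x)\le WH$. Since $0<h^-\le h^+$, we have
$\omega(h^-)=\omega(h^+)=w^+$. Hence some maximiser has width $w^+$, and
$(w^+,\eta(w^+))=(w^*,h^*)$ is a maximiser. The case $w^+(H-d_y)\le WH$ is
symmetric.

Otherwise $h^+(W-d_x)>WH$ and $w^+(H-d_y)>WH$. All factors are then positive,
and multiplying the two inequalities gives
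\[
w^+(W-d_x)\cdot h^+(H-d_y)>W^2H^2.
\]
By symmetry we may assume that $h^+(H-d_y)>H^2$. As $(H+d_y)(H-d_y)\le H^2$,
this forces $h^+>H+d_y$. By the definition of $h^\pm$, it follows that
$L_3>H+d_y$ and $h^-=h^+=L_3$. Hence some maximiser has height $h^+=h^*$, and
$(\omega(h^+),h^+)=(w^*,h^*)$ is a maximiser. \qed
\end{proof}

\end{document}
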